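\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ha}{{\scriptscriptstyle\mathsf{H}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}

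\begin{document}
\title{Complex matrix functions via real matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gauss multiplication and Frobenius inversion evaluate a rational function of a complex matrix $A+iB$ through real matrices of the same size. We ask which other functions have such a formula if exponentials, logarithms, square roots, and all other holomorphic functions of real matrices may be used in it. Among formulas valid near a scalar matrix, as those of Gauss and Frobenius are, the answer is none, already for $5\times 5$ matrices. More precisely, let $n\ge5$ and let $f$ be holomorphic but not rational. We prove that a finite exact algorithm for $f(A+iB)$ on an open set of $n\times n$ inputs must evaluate a function of a real matrix of size at least $2n$ in each of two settings: (i) the algorithm uses arbitrary holomorphic functions, does not branch, and is valid near a scalar matrix; (ii) it uses elementary functions, on any open set, with branching allowed. So the familiar $2n\times2n$ real embedding is optimal in both. In (ii) the same bound holds for eigenvalues and Schur decomposition, and it survives the addition of Bessel and Gauss hypergeometric functions exactly when $n\ge6$. The main step shows that for $n \ge 5$ any such algorithm for a nonrational matrix function yields one for the eigenvalues on an open subset. A lower bound with neither restriction would imply that the resolvent degree of the general polynomial exceeds one, which is open.
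\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X=A+iB$ with $A,B\in\RR^{n\times n}$. Gauss multiplication forms the product of two such matrices from three real products, and Frobenius inversion, revived and extended by Dai, Lim, and Ye \cite{DLY}, gives
\begin{equation}\label{eq:Frob}
X^{-1}=(A+BA^{-1}B)^{-1}-iA^{-1}B(A+BA^{-1}B)^{-1}.
\end{equation}
The attraction of both is that every matrix in sight is real and $n\times n$. Together they reduce any rational function of $X$ to real operations of that size. For the exponential, logarithm, square root, or sign, the usual reduction is instead the embedding
\begin{equation}\label{eq:embed}
f\biggl(\begin{bmatrix}A&-B\\B&A\end{bmatrix}\biggr)
=\begin{bmatrix}\operatorname{Re}f(X)&-\operatorname{Im}f(X)\\ \operatorname{Im}f(X)&\operatorname{Re}f(X)\end{bmatrix},
\end{equation}
which doubles the dimension. Now \eqref{eq:Frob} is what block elimination makes of \eqref{eq:embed} when $f(z)=1/z$. It is natural to ask: \emph{which other functions have a Frobenius formula?} For instance, $e^{X}=e^A(\cos B+i\sin B)$ when $A$ and $B$ commute. Can this be repaired for noncommuting $A$ and $B$, in the way that \eqref{eq:Frob} repairs $X^{-1}=(A-iB)(A^2+B^2)^{-1}$?

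We will allow far more than closed expressions in $A$ and $B$. A \emph{real algorithm} may perform any finite number of arithmetic operations on individual entries and any finite number of calls $M\mapsto\varphi(M)$, where $M$ is a real matrix it has assembled and $\varphi$ is holomorphic. Its \emph{width} is the largest size of such an $M$. Width $2n$ always suffices locally, and for Hermitian matrices and polar decomposition width $n$ does (Section~\ref{sec:model}).

Our main results say that for general complex matrices $2n$ cannot be lowered even to $2n-1$. Let $n\ge5$, and suppose that a real algorithm of width less than $2n$ computes $f(X)$ on a connected open set $\XX\subseteq\CC^{n\times n}$. We will show that $f$ must be rational
\begin{enumerate}[(a)]
\item\label{it:a} if $\XX$ contains a scalar matrix, whatever holomorphic functions are called (Theorem~\ref{thm:holo});
\item\label{it:b} for any $\XX$, if the functions called are elementary, or if $n\ge6$ and they are built from quadratures and second-order linear differential equations (Theorem~\ref{thm:special}).
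\end{enumerate}
In particular, a function has a Frobenius formula near a scalar matrix if and only if it is rational (Corollary~\ref{cor:formula}). In setting~\ref{it:b} we also show that an $n\times n$ complex eigenproblem cannot be reduced to any number of real eigenproblems of size $2n-1$.

The proof has two parts. The first shows that, once functions of one variable are available, a nonrational $f(X)$ cannot be obtained without the eigenvalues of $X$ (Section~\ref{sec:reveal}). This is not evident, as $f(X)$ is symmetric in the eigenvalues. The second shows that a real algorithm must find the eigenvalues of $X$ and of $\overline X$ in one and the same call, and that $2n-1$ dimensions leave no room for both (Section~\ref{sec:opt}).

\subsection*{Caveat}
The results concern finite algorithms in exact arithmetic. They do not limit Pad\'e approximations or Newton iterations, whose iterates are rational and can be evaluated with \eqref{eq:Frob}, as is done for the sign function in \cite{DLY}. Also, we do not prove a lower bound when both \ref{it:a} and \ref{it:b} are dropped. That statement is false for $n=5$, and for any larger $n$ it would settle an open case of Hilbert's thirteenth problem (Section~\ref{sec:hilbert}).

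\subsection{Previous works}\label{sec:prev}

The history of \eqref{eq:Frob} is surveyed in \cite{DLY}, and Chen, Uhlmann, and Ye \cite{CUY} carry it over to quaternion matrices. Both articles concern rational operations. For matrix functions in general we refer to \cite{Higham}. We know of no earlier lower bound on the size of a real reduction of a complex matrix function.

The closest results concern roots of polynomials. Classically, the general equation of degree $n\ge5$ cannot be solved by radicals and equations of degree less than $n$; see \cite{BK} for this notion of solvability. That gives a threshold of $n$ for eigenvalues, which we double by using complex conjugation. Khovanskii \cite{Kh} used local monodromy to show that a root of $z^5+az+b$ is not, near the origin, a superposition of analytic functions and algebroidal functions of one variable. Our use of a scalar matrix in Section~\ref{sec:holo} follows his idea. His obstruction does not apply to $f(X)$ itself, whose entries are analytic and have no local monodromy; those of $e^X$ are entire. Theorem~\ref{thm:reveal} bridges this gap. Its proof linearizes by means of K\"ahler differentials, a technique of Johnson \cite{Johnson} and Ax \cite{Ax}. The function classes in \ref{it:b} are modeled on Singer's solvability by second-order equations \cite{Singer}.

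\subsection{Notations and conventions}

We write $\chi_M$ for the characteristic polynomial of $M$, and $\Sym_n$, $\Alt_n$ for the symmetric and alternating groups. Adjoining a matrix to a field means adjoining its entries. The letter $\XX$ denotes a nonempty connected open subset of $\CC^{n\times n}$, and $\spec\XX$ the open set of all eigenvalues of its members. Domains of holomorphic functions need not be connected. A holomorphic $f$ on $\spec\XX$ is \emph{rational} if it is the restriction of a single element of $\CC(z)$. Thus the sign function is not rational when $\spec\XX$ meets both half-planes.

A holomorphic $\varphi$ is \emph{real} if its domain is symmetric about $\RR$ and $\varphi=\varphi^*$, where $\varphi^*(z)\coloneqq\overline{\varphi(\bar z)}$. Any holomorphic $g$ on a symmetric domain can be written as
\begin{equation}\label{eq:split}
g=g_1+ig_2,\qquad g_1=(g+g^*)/2,\quad g_2=(g-g^*)/2i,
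\end{equation}
with $g_1,g_2$ real.

\section{Real algorithms for complex matrix functions}\label{sec:model}

A \emph{real algorithm} is a finite straight-line program whose inputs are the entries of $A$ and $B$. Each step introduces a real constant, performs one of the four arithmetic operations on earlier quantities, or is a \emph{call}: it arranges earlier quantities into a square matrix $M$ and returns the entries of $\varphi(M)$ for a fixed real holomorphic $\varphi$. The algorithm has \emph{width} $m$ if each such $M$ is at most $m\times m$. It \emph{computes} a complex quantity on $\XX$ if all steps are defined throughout $\XX$ and the real and imaginary parts of the quantity appear among the results. All results are then real-analytic on $\XX$.

To describe setting~\ref{it:b}, we say that a germ at $z_0\in\CC$ is of \emph{class} $r$ if it lies in a field of meromorphic germs reached from $\CC(z)$ in finitely many steps, each adjoining
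\begin{itemize}
\item an antiderivative of an element of the current field, or
\item an invertible matrix $Z$ of size at most $r$ such that $Z'Z^{-1}$ has entries in the current field.
\end{itemize}
A function is of class $r$ if its germs at all but countably many points are. Class $1$ contains the \emph{elementary} functions, by which we mean those built from $\exp$ and $\log$ by arithmetic and composition, with possibly different formulas on different components of the domain. Radicals, trigonometric functions, and the sign are examples. It also contains the error function. Class $2$ contains in addition the Airy, Bessel, and Gauss hypergeometric functions.

There is no need to list real eigensolvers among the permitted steps.

\begin{lemma}\label{lem:eig}
Let $M$ be a real $k\times k$ matrix depending analytically on $X\in\XX$. Near each point of a dense open subset of $\XX$, the eigenvalues of $M$ are analytic and can be computed from $M$ with elementary calls of width $k$.
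\end{lemma}
\begin{proof}
The number of distinct eigenvalues is the rank of $(\tr M^{p+q})_{p,q=0}^{k-1}$, so it is constant on a dense open set. Near a point of this set an eigenvalue $\mu$ has constant multiplicity $e$. Then $\mu=e^{-1}\tr g(M)$, where $g(z)=z$ near $\mu$ and $g=0$ near the other eigenvalues. Now apply \eqref{eq:split}.
\end{proof}

The upper bounds against which our results should be measured are all consequences of classical facts.

\begin{proposition}[Upper bounds]\label{prop:upper}\leavevmode
\begin{enumerate}[\normalfont(i)]
\item\label{up:2n} If $f$ is holomorphic near the spectrum of $X_0$, then $f(X)$ can be computed near $X_0$ with width $2n$. If $f$ is of class $r$, then so are the calls.
\item\label{up:herm} If $H$ is an $n\times n$ Hermitian matrix already computed and $\varphi$ is real and holomorphic on its spectrum, then $\varphi(H)$ takes one call of width $n$. In particular, so does the polar factor $X(X^\ha X)^{-1/2}$ of an invertible $X$.
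\item\label{up:small} If $n\le4$, then every $\XX$ has a nonempty open subset on which the eigenvalues of $X$, and $e^X$, can be computed with width $2$ and elementary calls. If $n=5$, the same holds with calls of class $2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For \ref{up:2n}, take small discs of equal radius about the eigenvalues of $X_0$ and their conjugates. Let $g=f$ on the discs centered at eigenvalues and $g=0$ on the others, and apply \eqref{eq:embed} to the functions $g_1,g_2$ in \eqref{eq:split}. With $n=1$ this shows that a holomorphic function of a complex scalar takes width $2$.

For \ref{up:herm}, note that $\chi_H$ is real. Let $C$ be the matrix of multiplication by $z$ on $\RR[z]/\langle\chi_H\rangle$ in the monomial basis. The first column of $\varphi(C)$ lists the coefficients of the Hermite interpolant $q$ of $\varphi$ at the roots of $\chi_H$, and $\varphi(H)=q(H)$.

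For \ref{up:small}, equations of degree at most four are solvable by radicals. By Klein's solution \cite{Klein}, the general quintic is solvable by radicals and a quotient of two solutions of a hypergeometric equation. Near a generic $X$ these formulas involve only holomorphic functions of complex scalars. Lagrange interpolation at the eigenvalues then gives $e^X$.
\end{proof}

\section{Nonrational functions reveal eigenvalues}\label{sec:reveal}

\subsection{Fields of germs}

Fix $X_0\in\XX$. Let $\OO$ be the ring of germs at $X_0$ of complex-valued real-analytic functions of $(A,B)$. Equivalently, these are holomorphic germs at $(X_0,\overline{X}_0)$ in the independent variables $X=A+iB$ and $Y=A-iB$. Let $\MM$ be the fraction field of $\OO$, let $\UU$ be an algebraic closure of $\MM$, and put $\Bbbk\coloneqq\CC(A,B)=\CC(X,Y)$. The partial derivatives $\partial_p$, $p=1,\dots,2n^2$, with respect to the entries of $A$ and $B$ extend uniquely to commuting derivations of $\UU$, with common kernel $\CC$. We write $dh\coloneqq(\partial_ph)_p$.

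Any finitely many elements of $\UU$ are meromorphic functions on a finite branched cover of a complex neighborhood of $(X_0,\overline X_0)$. By choosing a sheet, they may be \emph{realized} as holomorphic germs at any nearby point outside a proper analytic subset, with the same algebraic and differential relations. Such points include real ones, i.e., points with $Y=\overline X$.

For $\mu\in\UU$, the ``functions of $\mu$ alone'' form the set
\[
\UU_\mu\coloneqq\{h\in\UU: dh\in\UU\,d\mu\}.
\]
It is the common kernel of a set $\Delta_\mu$ of derivations, namely $\{\partial_p\mu\,\partial_q-\partial_q\mu\,\partial_p\}_{p,q}$ if $\mu\notin\CC$ and $\{\partial_p\}_p$ if $\mu\in\CC$. Hence it is an algebraically closed subfield of $\UU$. For $\mu\notin\CC$ and $h\in\UU_\mu$, define $h'$ by $dh=h'\,d\mu$. Then $dh'\wedge d\mu=0$, so $h'\in\UU_\mu$.

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the eigenvalues of $X$ in $\UU$, and let $P_j\in\Bbbk(\lambda_j)^{n\times n}$ be the spectral projectors. The Galois group of $\chi_X$ over $\Bbbk$ is $\Sym_n$.

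\begin{lemma}\label{lem:call}
Let $M\in\OO^{k\times k}$ and let $\varphi$ be holomorphic near the spectrum of $M(X_0)$. Then the entries of $\varphi(M)$ lie in the field generated by $M$, its eigenvalues $\mu\in\UU$, and finitely many elements $\varphi^{(j)}(\mu)\in\UU_\mu$. In particular,
\begin{equation}\label{eq:spectral}
f(X)=h_1P_1+\dots+h_nP_n,\qquad h_j\in\UU_{\lambda_j}.
\end{equation}
\end{lemma}
\begin{proof}
By Hermite's contour formula, the interpolant $q$ of $\varphi$ at the roots of $\chi_M$ belongs to $\OO[z]$, and $\varphi(M)=q(M)$. For $j$ less than the multiplicity of $\mu$, put $\varphi^{(j)}(\mu)\coloneqq q^{(j)}(\mu)$. In a realization this is the composite $\varphi^{(j)}\circ\mu$, so it lies in $\UU_\mu$. The coefficients of $q$ are rational in these values and the eigenvalues.
\end{proof}

\begin{lemma}\label{lem:indep}
Over $\CC(\lambda_j)$, the field $\UU_{\lambda_j}$ is linearly disjoint from the compositum of $\Bbbk(\lambda)$ and all $\UU_{\lambda_k}$ with $k\ne j$.
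\end{lemma}
\begin{proof}
Let $D$ be the directional derivative with $DX=P_j$ and $DY=0$. Passing from $X$ to $X+tP_j$ shifts $\lambda_j$ by $t$ and preserves the other eigenvalues and all projectors. So $D\lambda_j=1$, and the kernel $\KK\subseteq\UU$ of $D$ contains the entries of $Y,P_1,\dots,P_n$ and every $\UU_{\lambda_k}$ with $k\ne j$. Thus $\KK(\lambda_j)$ contains the compositum in question. On $\UU_{\lambda_j}$ we have $Dh=h'$, so this field is stable under $D$ and has constants $\CC$. By the Wronskian criterion it is linearly disjoint from $\KK$ over $\CC$, and therefore from $\KK(\lambda_j)$ over $\CC(\lambda_j)$.
\end{proof}

The next lemma is standard \cite[Chapter~II]{Kolchin}, but we include its short proof.

\begin{lemma}\label{lem:const}
Let $\Delta$ be a set of derivations of a field $\KK$ of characteristic zero.
\begin{enumerate}[\normalfont(i)]
\item\label{const:mod} Let $W$ be a $\KK$-vector space with additive operators $\nabla_D$, $D\in\Delta$, such that $\nabla_D(aw)=(Da)w+a\nabla_Dw$. Call $w$ \emph{$\Delta$-horizontal} if every $\nabla_Dw=0$. If $W$ is spanned by $\Delta$-horizontal vectors, then so is each subspace stable under all $\nabla_D$.
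\item\label{const:field} Suppose $\Delta$ extends to a field $\KK'$ generated over $\KK$ by elements killed by $\Delta$. Then each finite extension $\EE$ of $\KK$ in $\KK'$ is spanned over $\KK$ by elements killed by $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{const:mod}, fix a horizontal basis. Any subspace is spanned by its nonzero vectors of minimal support. Scale such a vector $w$ so that one coordinate is $1$. Then $\nabla_Dw$ has strictly smaller support, and so vanishes if the subspace is stable.

For \ref{const:field}, let $R$ be the $\KK$-span of the kernel of $\Delta$ in $\KK'$. It is a ring with fraction field $\KK'$. Being algebraic over $\KK$, the field $\EE$ is stable under $\Delta$. Hence $\{a\in R:a\EE\subseteq R\}$ is a nonzero stable ideal. By \ref{const:mod} it contains a nonzero element killed by $\Delta$, which is a unit of $R$. So $\EE\subseteq R$, and \ref{const:mod} applies to $\EE$.
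\end{proof}

\subsection{Admissible towers}

We call a tower
\begin{equation}\label{eq:tower}
\Bbbk=\FF_0\subseteq\FF_1\subseteq\dots\subseteq\FF_\ell=\FF\subseteq\UU
\end{equation}
\emph{admissible} if each step is of one of three types:
\begin{itemize}
\item[(G)] $\FF_{t+1}$ is a finite Galois extension of $\FF_t$;
\item[(P)] $\FF_{t+1}=\FF_t(Z)$, where $Z$ is an invertible matrix and every $(\partial_pZ)Z^{-1}$ has entries in $\FF_t$;
\item[(U)] $\FF_{t+1}=\FF_t\UU_{\mu_t}$ for some $\mu_t\in\FF_t$.
\end{itemize}
Each $\FF_t$ is stable under the $\partial_p$. For steps of type (G) and (P) we put $\mu_t\coloneqq0$, so that $\UU_{\mu_t}\subseteq\FF$ in all cases.

A step of type (P) is a Picard--Vessiot extension. We will use the following facts, valid for fields with commuting derivations and constants $\CC$; see \cite[Chapter~VI]{Kolchin} and \cite[Chapters~1--2 and Appendix~D]{PS}. Each finite-dimensional vector space with an integrable connection has a Picard--Vessiot extension, over which it acquires a horizontal basis. The Galois group of the extension is a linear algebraic group acting faithfully on the horizontal vectors. Its closed subgroups correspond to the intermediate differential fields. Its identity component corresponds to the relative algebraic closure of the base, which is a finite Galois extension.

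\begin{lemma}\label{lem:subnormal}
Let \eqref{eq:tower} be admissible and let $\EE\subseteq\UU$ be a finite Galois extension of $\Bbbk$. Then the subgroups $\Gamma_t\coloneqq\Gal(\EE\FF_t/\FF_t)$ of $\Gal(\EE/\Bbbk)$ satisfy $\Gamma_{t+1}\trianglelefteq\Gamma_t$.
\end{lemma}
\begin{proof}
The subgroup $\Gamma_{t+1}$ of $\Gamma_t$ corresponds to $\EE\FF_t\cap\FF_{t+1}$. So it suffices to show that the algebraic closure of $\FF_t$ in $\FF_{t+1}$ is normal over $\FF_t$. Only type (U) needs an argument. By Lemma~\ref{lem:const}\ref{const:field}, that closure is generated by elements of $\UU_{\mu_t}$. Its $\FF_t$-embeddings into $\UU$ commute with the $\partial_p$, hence with $\Delta_{\mu_t}$. They therefore send these generators into $\UU_{\mu_t}\subseteq\FF_{t+1}$.
\end{proof}

\begin{theorem}[Rational function or all eigenvalues]\label{thm:reveal}
Let $n\ge5$ and let $f$ be holomorphic on $\spec\XX$. Suppose that the entries of $f(X)$ lie in the top field $\FF$ of an admissible tower. Then $f$ is rational or $\lambda_1,\dots,\lambda_n\in\FF$.
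\end{theorem}
\begin{proof}
Suppose that not all $\lambda_j$ lie in $\FF$. By Lemma~\ref{lem:subnormal}, $\Gal(\FF(\lambda)/\FF)$ is a nontrivial subnormal subgroup of $\Sym_n$, so it contains $\Alt_n$. After one more step of type (G), we may assume that $\LL\coloneqq\FF(\lambda)$ has group exactly $\Alt_n$ over $\FF$. In \eqref{eq:spectral} we have $h_j=\tr(f(X)P_j)\in\FF(\lambda_j)$, and $\Alt_n$ permutes the $h_j$ as it permutes the $\lambda_j$.

It is enough to show that $h_1=\rho(\lambda_1)$ for some $\rho=u/v$ with $u,v\in\CC[z]$ coprime. For then $h_j=\rho(\lambda_j)$ for every $j$, so $v(X)f(X)=u(X)$ near $X_0$. This identity persists on the connected set $\XX$, and gives $f=\rho$ on $\spec\XX$.

\medskip
\noindent\underline{Step I:} \emph{$h_1$ is algebraic over $\CC(\lambda_1)$.} Suppose not. Let $\Omega\coloneqq\Omega_{\FF/\Bbbk}$ be the space of K\"ahler differentials, so that $\LL\otimes_\FF\Omega=\Omega_{\LL/\Bbbk}$. Let $\delta$ be the universal derivation; it kills $\Bbbk(\lambda)$. Since the $\partial_p$ preserve $\Bbbk$, the Lie derivatives
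\[
\nabla_p(a\,\delta b)\coloneqq(\partial_pa)\,\delta b+a\,\delta(\partial_pb)
\]
are well defined on both spaces, and they commute. For $D=\sum_pa_p\partial_p$ we put $\nabla_D\coloneqq\sum_pa_p\nabla_p$.

Let $\Omega_t\subseteq\Omega$ be the $\FF$-span of $\delta\FF_t$. These subspaces are stable under $\nabla$ and increase from $\Omega_0=0$ to $\Omega_\ell=\Omega$. We claim that
\begin{equation}\label{eq:graded}
\Omega_{t+1}/\Omega_t\ \text{ is spanned by $\Delta_{\mu_t}$-horizontal vectors.}
\end{equation}
For type (G) the quotient is zero. For type (P) it is spanned by the entries of $Z^{-1}\delta Z$. If $\partial_pZ=C_pZ$, then $\nabla_p(Z^{-1}\delta Z)=Z^{-1}(\delta C_p)Z$ has entries in $\Omega_t$. For type (U) it is spanned by the $\delta h$ with $h\in\UU_{\mu_t}$. Each $D\in\Delta_{\mu_t}$ has coefficients in $\FF_t$, so $\nabla_D\delta h\equiv\delta(Dh)=0$ modulo $\Omega_t$. This proves \eqref{eq:graded}.

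The successive derivatives $h_j^{(k)}$ of $h_j$ with respect to $\lambda_j$ lie in $\UU_{\lambda_j}\cap\LL$. Let $V_j$ be the $\LL$-span of all $\delta h_j^{(k)}$, $k\ge0$. It is stable because
\begin{equation}\label{eq:shift}
\nabla_p\,\delta h_j^{(k)}=(\partial_p\lambda_j)\,\delta h_j^{(k+1)}.
\end{equation}
Choose a transcendence basis $T_j$ of $\CC(\lambda_j,h_j,h_j',\dots)$ over $\CC(\lambda_j)$. It is nonempty by assumption, and $\delta T_j$ spans $V_j$. By Lemma~\ref{lem:indep}, the $T_j$ are jointly algebraically independent over $\Bbbk(\lambda)$. So the $V_j$ are nonzero and their sum is direct. They are permuted by $\Alt_n$, and Galois descent gives a stable subspace $V\subseteq\Omega$ with
\begin{equation}\label{eq:direct}
\LL\otimes_\FF V=V_1\oplus\dots\oplus V_n.
\end{equation}

Suppose first that $V$ is infinite-dimensional. By \eqref{eq:shift}, the $\delta h_1^{(k)}$ are then linearly independent. Take the least $t$ with $V_1\cap\LL\Omega_{t+1}\ne0$. This intersection embeds in $\LL\otimes_\FF(\Omega_{t+1}/\Omega_t)$. By \eqref{eq:graded} and Lemma~\ref{lem:const}\ref{const:mod}, it contains a $\Delta_{\mu_t}$-horizontal vector $\sum_{k\le e}a_k\,\delta h_1^{(k)}$ with $a_e\ne0$. Applying $\nabla_D$ and reading off the coefficient of $\delta h_1^{(e+1)}$, we get $D\lambda_1=0$ for all $D\in\Delta_{\mu_t}$. Thus $\lambda_1\in\UU_{\mu_t}\subseteq\FF$, a contradiction.

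So $V$ is finite-dimensional. Let $\PP$ be a Picard--Vessiot extension of $\FF$ for the connection $V\oplus\LL$. It contains a copy of $\LL$, so its Galois group $G$ comes with a surjection $\pi:G\to\Alt_n$. Let $S$ be the complex vector space of horizontal vectors in $\PP\otimes_\FF V$. By \eqref{eq:direct},
\begin{equation}\label{eq:blocks}
S=S_1\oplus\dots\oplus S_n,\qquad S_j\ne0,\qquad gS_j=S_{\pi(g)j}\quad\text{for }g\in G.
\end{equation}
The subspaces $V\cap\Omega_t$ give a $G$-stable filtration of $S$. Its $t$th quotient is the space $S^{(t)}$ of horizontal vectors in $\PP\otimes_\FF W_t$, where $W_t\coloneqq(V\cap\Omega_{t+1})/(V\cap\Omega_t)$. Let $G_t\trianglelefteq G$ be the kernel of the action on $S^{(t)}$.

We claim that $\pi(G_t)=\Alt_n$. By \eqref{eq:graded} and Lemma~\ref{lem:const}\ref{const:mod}, $W_t$ has a $\Delta_{\mu_t}$-horizontal basis. In this basis, the coordinates of the vectors in $S^{(t)}$ are killed by $\Delta_{\mu_t}$. By the Galois correspondence, these coordinates generate the fixed field $\PP^{G_t}$ over $\FF$. If the claim fails, then $\pi(G_t)=1$ by simplicity of $\Alt_n$, and so $\LL\subseteq\PP^{G_t}$. By Lemma~\ref{lem:const}\ref{const:field}, $\LL$ is then spanned over $\FF$ by elements of $\UU_{\mu_t}\subseteq\FF$. This contradicts $\LL\ne\FF$.

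If two normal subgroups of $G$ map onto the perfect group $\Alt_n$, then so does their commutator, and hence their intersection. Thus $\bigcap_tG_t$ maps onto $\Alt_n$, and it contains some $g$ for which $\pi(g)$ has no fixed point. By \eqref{eq:blocks}, $g$ has trace zero on $S$. But $g$ acts trivially on every $S^{(t)}$, so its trace is $\dim S>0$. This contradiction completes Step~I.

\medskip
\noindent\underline{Step II:} \emph{$h_1\in\CC(\lambda_1)$.} Let $Q\in\CC[z,w]$ be irreducible with $Q(\lambda_1,h_1)=0$. Let $\EE_j\subseteq\UU_{\lambda_j}$ be the splitting field of $Q(\lambda_j,w)$ over $\CC(\lambda_j)$, with Galois group $H_j$. The compositum $\EE\coloneqq\Bbbk\EE_1\cdots\EE_n$ is Galois over $\Bbbk$. Let $\Gamma_t$ be as in Lemma~\ref{lem:subnormal}, and now let $\pi:\Gamma_0\to\Sym_n$ denote the action on $\lambda$. By Lemma~\ref{lem:indep},
\[
\ker\pi=H_1\times\dots\times H_n,\qquad gH_jg^{-1}=H_{\pi(g)j}.
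\]
Also $\pi(\Gamma_\ell)=\Alt_n$. We prove by induction on $t$ that
\begin{equation}\label{eq:star}
\text{for all $j\ne k$ and $a\in H_j$, there is $b\in H_k$ with $ab\in\Gamma_t$.}
\end{equation}
This is clear for $t=0$. Assume it for $t$, and note that $[x,g]\coloneqq xgx^{-1}g^{-1}\in\Gamma_{t+1}$ whenever $x\in\Gamma_t$ and $g\in\Gamma_{t+1}$.

Given $a,a'\in H_1$, choose $x\in aH_2$ and $x'\in a'H_5$, both in $\Gamma_t$. Choose $g\in\Gamma_\ell$ with $\pi(g)=(1\,3)(2\,4)$. Then $[x,g]\in aH_2H_3H_4$, and so $[a',a]=[x',[x,g]]\in\Gamma_{t+1}$. The same argument applies to any five distinct indices. Hence $[H_j,H_j]\subseteq\Gamma_{t+1}$ for every $j$.

Next, given $a\in H_1$, choose $x=ac\in\Gamma_t$ with $c\in H_3$, and $g\in\Gamma_\ell$ with $\pi(g)=(1\,2\,4)$. Then
\[
[x,g]=a\cdot(ga^{-1}g^{-1})\cdot[c,g]\in\Gamma_{t+1},\qquad ga^{-1}g^{-1}\in H_2.
\]
As $g$ fixes $\lambda_3$, it restricts to an automorphism of $\EE_3$ over $\CC(\lambda_3)$. So conjugation by $g$ is an inner automorphism of $H_3$, and $[c,g]\in[H_3,H_3]\subseteq\Gamma_{t+1}$. This gives \eqref{eq:star} for $t+1$ and $(j,k)=(1,2)$, and the other pairs are treated in the same way.

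Finally, take $t=\ell$. Each $a\in H_1$ agrees on $\EE_1$ with an element of $\Gamma_\ell\cap\ker\pi$, and such an element fixes $h_1\in\FF(\lambda_1)$. So $H_1$ fixes $h_1$, that is, $h_1\in\CC(\lambda_1)$.
\end{proof}

\section{Optimality of the real embedding}\label{sec:opt}

Throughout this section $n\ge5$. In view of Theorem~\ref{thm:reveal}, we need to show that a real algorithm of width less than $2n$ stays inside an admissible tower that misses the eigenvalues.

\subsection{Conjugation doubles the degree}

Conjugating Taylor coefficients in the variables $(A,B)$ defines an involution $\sigma$ of $\MM$. It commutes with the $\partial_p$, exchanges $X$ and $Y$, and fixes every result of a real algorithm. We extend it to an automorphism of $\UU$. Let $\mathbb{S}$ be the splitting field of $\chi_X\chi_Y$ over $\Bbbk$; its group is $\Sym_n\times\Sym_n$. Call a field $\Bbbk\subseteq\KK\subseteq\UU$ \emph{unsplit} if
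\[
\Gal(\mathbb{S}\KK/\KK)=\Gal(\mathbb{S}/\mathbb{S}\cap\KK)\supseteq\Alt_n\times\Alt_n.
\]
Over an unsplit field, $\chi_X$ is irreducible.

\begin{lemma}\label{lem:perm}
If $\Alt_n\times\Alt_n$ is a quotient of a subgroup of $\Sym_m$, then $m\ge2n$.
\end{lemma}
\begin{proof}
Let $p$ be an odd prime factor of $n$ if there is one, and otherwise let $p=2$, in which case $4\mid n$. Then $\Alt_n$ contains $(\mathbb{Z}/p)^{n/p}$, generated by disjoint $p$-cycles or by disjoint Klein four-groups. Taking a Sylow subgroup of a preimage, we obtain a $p$-subgroup of $\Sym_m$ with an abelian quotient of order $p^{2n/p}$. By a theorem of Kov\'acs and Praeger \cite{KP}, an abelian quotient of a $p$-subgroup of $\Sym_m$ has order at most $p^{m/p}$.
\end{proof}

For calls of class $r$ we will need the condition
\begin{equation}\label{eq:cond}
\text{no finite subgroup of $\GL_r(\CC)$ has $\Alt_n$ as a quotient.}
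\end{equation}
It holds for $r=1$. It holds for $r=2$ and $n\ge6$, since the finite subgroups of $\operatorname{PGL}_2(\CC)$ are cyclic, dihedral, $\Alt_4$, $\Sym_4$, or $\Alt_5$. For any $r$ it holds once $n$ is large, by Jordan's theorem that a finite subgroup of $\GL_r(\CC)$ has an abelian normal subgroup of index bounded in terms of $r$.

\begin{lemma}\label{lem:unsplit}
Let $\KK$ be unsplit. Then an extension $\KK'\subseteq\UU$ of $\KK$ is unsplit in each of these cases:
\begin{enumerate}[\normalfont(i)]
\item\label{un:real} $\sigma\KK=\KK$, and $\KK'$ is the splitting field of a polynomial in $\KK[z]$ of degree less than $2n$ whose coefficients are fixed by $\sigma$; here we also have $\sigma\KK'=\KK'$;
\item\label{un:ab} $\KK'/\KK$ is a Galois or Picard--Vessiot extension with abelian group;
\item\label{un:pv} $\KK'/\KK$ is a Picard--Vessiot extension with group in $\GL_r(\CC)$, and \eqref{eq:cond} holds.
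\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma\coloneqq\Gal(\mathbb{S}/\mathbb{S}\cap\KK)$ and $\Gamma'\coloneqq\Gal(\mathbb{S}/\mathbb{S}\cap\KK')$. In each case $\Gamma'\trianglelefteq\Gamma$, and $\Gamma/\Gamma'=\Gal(\mathbb{S}\KK\cap\KK'/\KK)$ is a quotient of the group of $\KK'/\KK$. So $N\coloneqq\Gamma'\cap(\Alt_n\times\Alt_n)$ is trivial, one of the two factors, or the whole product. Moreover $(\Alt_n\times\Alt_n)/N$ embeds in $\Gamma/\Gamma'$. This settles \ref{un:ab}.

In \ref{un:real}, $\sigma$ permutes the roots of the polynomial, so $\sigma\KK'=\KK'$. Conjugation by $\sigma$ therefore preserves $\Gamma'$. It exchanges the two factors, so $N$ is not one of them. By Lemma~\ref{lem:perm}, $N$ is not trivial either.

In \ref{un:pv}, if $N$ were proper, then some closed subgroup $H\subseteq\GL_r(\CC)$ would have $\Alt_n$ as a quotient of its component group. But $H$ has a finite subgroup that meets every component \cite[Lemme~5.11]{BS}, contradicting \eqref{eq:cond}.
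\end{proof}

\subsection{Arbitrary holomorphic functions}\label{sec:holo}

At a scalar matrix, the eigenvalues have full local monodromy, whereas a function of one variable can only have cyclic local monodromy. The next two lemmas make this precise.

\begin{lemma}\label{lem:scalar}
If $X_0=cI$, then $\MM$ is unsplit.
\end{lemma}
\begin{proof}
An element of $\mathbb{S}\cap\MM$ is a rational expression in $X$, $Y$, and their eigenvalues that is single-valued on a product of small Frobenius-norm balls about $cI$ and $\bar cI$. Start from a diagonal $X$ with distinct entries in the first ball. Move through such matrices to any rearrangement of the diagonal, and return by conjugating along a path in the unitary group. This loop stays in the ball and produces an arbitrary permutation of the eigenvalues. The same may be done independently for $Y$. So the element is invariant under $\Sym_n\times\Sym_n$, and $\mathbb{S}\cap\MM=\Bbbk$.
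\end{proof}

\begin{lemma}\label{lem:puiseux}
If $\mu\in\UU$ is integral over $\OO$, then $\UU_\mu$ lies in an abelian extension of $\MM(\mu)$.
\end{lemma}
\begin{proof}
We may assume $\mu\notin\CC$. Let $h\in\UU_\mu$, and choose a nonzero $a\in\OO$ such that $ah$ is integral. A domain that is a finite extension of the Henselian ring $\OO$ is a local analytic algebra. So $\OO[\mu,ah]$ is the local ring of an irreducible analytic germ $(\mathcal{Z},o)$, a branched cover of the base. Subtracting a constant, we may assume that $\mu(o)=0$.

Choose a holomorphic arc $\gamma$ in $\mathcal{Z}$ with $\gamma(0)=o$ that for small $s\ne0$ avoids the ramification locus and the zeros of $a\mu$. After reparameterization, $\mu(\gamma(s))=s^k$ for some $k\ge1$, and $H(s)\coloneqq h(\gamma(s))$ is meromorphic at $0$. Define $\Phi$ by
\[
\Phi(s^k,w)=\prod_{\zeta^k=1}\bigl(w-H(\zeta s)\bigr).
\]
It is a polynomial in $w$ whose coefficients are meromorphic germs in the first argument.

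Let $s_1\ne0$ be small. At $\gamma(s_1)$ we have $d\mu\ne0$, since $\mu\circ\gamma$ has nonzero derivative. As $dh\wedge d\mu=0$, it follows that $h=\eta(\mu)$ near that point for some holomorphic $\eta$. Restricting to $\gamma$ gives $\eta(s^k)=H(s)$ near $s_1$. So $\Phi(\mu,h)$ vanishes on open subsets of $\mathcal{Z}$ arbitrarily close to $o$, and by irreducibility $\Phi(\mu,h)=0$.

Hence $h=H(\nu)$ for some $\nu\in\UU$ with $\nu^k=\mu$. The substitution is legitimate because $\nu$ lies in the maximal ideal of the local analytic algebra $\OO[\nu]$. Thus $h\in\MM(\nu)$, a cyclic extension of $\MM(\mu)$.
\end{proof}

\begin{theorem}[Optimality near a scalar matrix]\label{thm:holo}
Let $n\ge5$, let $\XX$ contain a scalar matrix, and let $f$ be holomorphic on $\spec\XX$. If a real algorithm of width less than $2n$ computes $f(X)$ on $\XX$, then $f$ is rational.
\end{theorem}
\begin{proof}
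Take $X_0$ to be the scalar matrix. Go through the calls $\varphi(M)$ in order. At each one, adjoin the splitting field of $\chi_M$ and then $\UU_\mu$ for every root $\mu$. By Lemma~\ref{lem:call} and induction, each $M$ has entries in the field built before it. So we obtain an admissible tower whose top field $\FF$ contains the entries of $f(X)$.

Every $\chi_M$ lies in $\OO[z]$, has degree less than $2n$, and is fixed by $\sigma$. Let $\KK$ be the splitting field over $\MM$ of all these polynomials. It is unsplit by Lemmas~\ref{lem:scalar} and \ref{lem:unsplit}\ref{un:real}. Its maximal abelian extension is unsplit by Lemma~\ref{lem:unsplit}\ref{un:ab}, and contains $\FF$ by Lemma~\ref{lem:puiseux}. So $\lambda_1\notin\FF$, and $f$ is rational by Theorem~\ref{thm:reveal}.
\end{proof}

We can now answer the question of Section~\ref{sec:intro}. By a \emph{Frobenius formula} for $f$ at $c\in\CC$ we mean a pair of expressions in $A$, $B$, and $I$, built from real linear combinations, products, inverses, transposes, and real holomorphic matrix functions, that for every $n$ are defined near $X=cI$ and equal $\operatorname{Re}f(X)$ and $\operatorname{Im}f(X)$ there.

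\begin{corollary}[Functions with a Frobenius formula]\label{cor:formula}
A function holomorphic near $c$ has a Frobenius formula at $c$ if and only if it is rational near $c$. For any other function, every candidate formula already fails for $n=5$.
\end{corollary}
\begin{proof}
If $f=u/v$ with polynomials $u,v$ and $v(c)=1$, evaluate $u(X)$ and $v(X)$ by Gauss multiplication, apply \eqref{eq:Frob} to $v(X)$, and multiply. Conversely, for $n=5$ a formula is a real algorithm of width $5<10$.
\end{proof}

\subsection{Elementary and special functions}

Theorem~\ref{thm:holo} says nothing about algorithms that break down at scalar matrices, or about the sign function, which is constant near them. Both are covered if we restrict the functions called. The target $f$ is still arbitrary.

\begin{theorem}[Optimality on any open set]\label{thm:special}
Let $n\ge5$ and $r\ge1$ satisfy \eqref{eq:cond}; for instance, $r=1$, or $r=2$ and $n\ge6$. Consider a real algorithm of width less than $2n$, defined on $\XX$, whose calls are of class $r$.
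\begin{enumerate}[\normalfont(i)]
\item\label{sp:f} If it computes $f(X)$ for a holomorphic $f$ on $\spec\XX$, then $f$ is rational.
\item\label{sp:eig} It does not compute an eigenvalue of $X$, nor a basis of an invariant subspace of dimension strictly between $0$ and $n$. In particular, it does not compute a Schur decomposition.
\end{enumerate}
The same holds for programs with loops and sign tests that halt on every input in $\XX$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:eig} we may choose $X_0\in\XX$ so that the eigenvalues $\mu$ in every call $\varphi(M)$ belong to $\OO$. Level sets of nonconstant analytic functions are nowhere dense. So by Baire's theorem we may also arrange that, for each nonconstant $\mu$, the germ of $\varphi$ at $\mu(X_0)$ is of class $r$.

We go through the calls in order and build an admissible tower inside $\MM$. After each call its top field will be unsplit, stable under $\sigma$, and contain all results obtained so far. At a call $\varphi(M)$, first adjoin the eigenvalues of $M$. By Lemma~\ref{lem:unsplit}\ref{un:real}, the field stays unsplit and $\sigma$-stable.

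Then, for each nonconstant eigenvalue $\mu$, substitute $\mu$ for $z$ in the successive steps that exhibit $\varphi$ as a germ of class $r$. A step adjoining $Z$ with $Z'=CZ$ becomes one adjoining $Z(\mu)$, where
\[
\partial_pZ(\mu)=(\partial_p\mu)\,C(\mu)Z(\mu).
\]
This is of type (P), with group in $\GL_r(\CC)$. A step adjoining an antiderivative $\theta$ is the case $Z=\begin{bsmallmatrix}1&\theta\\0&1\end{bsmallmatrix}$, and has abelian group. Immediately after adjoining $Z(\mu)$, adjoin $\sigma(Z(\mu))$. This is a step of the same kind, and it restores $\sigma$-stability. By Lemma~\ref{lem:unsplit}\ref{un:ab} and \ref{un:pv}, the field stays unsplit. It now contains every $\varphi^{(j)}(\mu)$, and hence the entries of $\varphi(M)$ by Lemma~\ref{lem:call}.

Thus all results lie in the top field $\FF$ of an admissible tower over which $\chi_X$ is irreducible. An eigenvalue or a proper nonzero invariant subspace defined over $\FF$ would factor $\chi_X$, which proves \ref{sp:eig}. Theorem~\ref{thm:reveal} gives \ref{sp:f}.

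A program with loops and tests has countably many finite computation paths. The inputs that follow a given path form a locally closed set. By Baire's theorem one of these sets contains a ball, on which the program is a real algorithm in our sense. Apply the above to this ball. In \ref{sp:f}, the resulting identity $v(X)f(X)=u(X)$ extends from the ball to $\XX$ by analyticity.
\end{proof}

By Proposition~\ref{prop:upper}\ref{up:2n}, the bound $2n$ is attained locally in both theorems. By Proposition~\ref{prop:upper}\ref{up:small}, the thresholds $n\ge5$ for $r=1$ and $n\ge6$ for $r=2$ are sharp as well. So with elementary calls, the width needed to compute $e^X$ on some open set is at most $2$ for $n\le4$ and exactly $2n$ for $n\ge5$.

These results also separate two applications that \cite{DLY} treats by nearly the same Newton iteration. With elementary calls and $n\ge5$, the polar factor can be computed with width $n$. The sign of a matrix with eigenvalues in both half-planes requires width $2n$.

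\section{Unrestricted algorithms and Hilbert's thirteenth problem}\label{sec:hilbert}

There remains the case in which both the open set and the functions called are arbitrary. Here we do not obtain a lower bound. We can show, however, that the question does not depend on the choice of nonrational $f$.

\begin{theorem}[One nonrational function gives all]\label{thm:complete}
Let $n\ge5$ and $m\ge2$. Suppose a real algorithm of width $m$ computes $f(X)$ on $\XX$ for one nonrational $f$. Then a real algorithm of width $m$ computes all eigenvalues of $X$ on a nonempty open subset of $\XX$. The same is true of $g(X)$ for each holomorphic $g$ on $\spec\XX$.
\end{theorem}
\begin{proof}
Choose $X_0$ so that Lemma~\ref{lem:eig} applies to every call. The eigenvalues $\mu$ of the called matrices are then analytic near $X_0$ and computable with width $m$. Build a tower with steps (G) and (U) as in the first paragraph of the proof of Theorem~\ref{thm:holo}. Its top field is generated over $\Bbbk$ by the $\UU_\mu$. By Theorem~\ref{thm:reveal}, the $\lambda_j$ are rational expressions in the entries of $A$ and $B$ and finitely many elements $h\in\UU_\mu$, where we may take each $\mu$ nonconstant.

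Realize these elements at a nearby real point where no denominator and no $d\mu$ vanishes. There each $h$ is a holomorphic function of the complex scalar $\mu$, and so takes width $2$. This computes the $\lambda_j$. The values $g(\lambda_j)$ also take width $2$, and interpolation gives $g(X)$.
\end{proof}

The resolvent degree $\operatorname{RD}(n)$ equals $1$ when the general polynomial of degree $n$ can be solved by arithmetic and algebraic functions of one variable. In that case the eigenvalues of $X$, and hence $e^X$, can be computed on an open set with width $2$. This does happen for $n=5$. So a version of Theorem~\ref{thm:holo} without the scalar matrix, for even one value of $n$, would prove $\operatorname{RD}(n)>1$. Whether this inequality ever holds is an open part of the algebraic form of Hilbert's thirteenth problem \cite{RS}.

\section{Conclusion}

Near a scalar matrix, Gauss multiplication and Frobenius inversion already account for every function of $A+iB$ that has a real formula of the same size in all dimensions. For every other holomorphic function and $n\ge5$, an exact straight-line reduction valid there needs a real matrix as large as the embedding \eqref{eq:embed}. The same is true on any open set when the calls are elementary. We have not determined the least width near a scalar matrix for $n\le4$. It would also be interesting to know how high an order of approximation to $f(A+iB)$ a fixed number of real $n\times n$ operations can achieve.

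\end{document}
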